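# Sparsity of Extended Baum-Welch methods for fractional norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete Extended Baum-Welch (EBW) recursion has been used to compute sparse representations under a constraint $\|\beta\|_q=1$, $0<q<1$, starting from the uniform vector. We ask which sparse vectors it can reach from this start. For exemplars in general position and all sufficiently large EBW constants, every limit point either has no zero entry or is an exact $L_1$-minimal representation. This holds for coercive concave objectives with bounded Hessian. It also holds for the nonconcave Convex Hull objective at almost every test vector, if the hull of the exemplars contains the origin.

We then consider noiseless least squares with $n$ Gaussian exemplars of dimension $m\sim 2\alpha s\log n$ and a signal with $s$ comparable positive entries, where $s\to\infty$ and $s=n^{o(1)}$. With any fixed constant $D\ge 9/q^2$ and with high probability, EBW converges to the signal if $\alpha>1$ and stays away from it if $\alpha<1$. This threshold does not depend on $q$. For every $q<1$ it is strictly above that of the optimization problem being solved.

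**Index Terms:** EBW, fractional norm, sparse representation, basis pursuit

## 1. Introduction

The EBW technique was developed in [1] for the discriminative estimation of discrete distributions. In [2] it was used to represent a test vector in the convex hull of training exemplars. Later, Kanevsky, Nahamoo, Sainath and Ramabhadran [3] carried it over to fractional norm constraints. They ran it from the uniform vector and observed more near-zero entries for smaller $q$. Global $L_q$ minimization can recover sparse vectors that $L_1$ minimization misses ([4], [5]), so it is natural to ask whether the recursion inherits this advantage. In this paper we show that, in the settings of Sections 3 and 4, it does not.

The closest earlier work concerns diagonal linear networks. As its constant grows, the recursion becomes a gradient flow on the unit sphere in the variables $\beta_i^{q/2}$. Without the sphere, such flows approach $L_1$ minimizers as the initial point shrinks to zero ([6], [7]), at rates determined in [8] and [9]. In [10] the approximation was improved by normalizing the weights and learning the radius. Finite steps for the quadratic parametrization were studied in [11]. These results treat least squares and give approximate minimizers. The sparse recovery guarantees for finite steps in [12] and [13] use early stopping, and their hypotheses require at least order $s^2$ Gaussian measurements.

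Here the steps are finite, the start is prescribed and the constraint is nonconvex. We obtain exact minimality, including for a class of nonconcave objectives, and exact recovery with the sharp leading constant.

The paper is organized as follows. Section 2 defines the recursion. Section 3 describes its limit points, and Section 4 gives the recovery threshold. Section 5 outlines the arguments and Section 6 concludes. The Appendix contains the formal statements and proofs.

## 2. EBW for fractional norms

### 2.1. Definition

Fix $0<q<1$ and put $p=(1-q)/q$. Let $H$ be an $m\times n$ matrix whose columns $h_i$ are the exemplars. We write $|\cdot|$ for the Euclidean norm and put $h=\max|h_i|$. For a $C^2$ function $\Phi$ on $\mathbb R^m$, the problem is

$$\text{Maximize } f(\beta)=\Phi(H\beta)\ \text{ on }\ S_q=\Big\{\beta\ge0:\ \sum\beta_i^q=1\Big\}.\tag{1}$$

Put $r=\nabla\Phi(H\beta)$, $g=H^Tr$ and $\lambda=\langle\beta,g\rangle$. The method of [3] applies discrete EBW with constants $D_k$ to the distribution $\gamma_i=\beta_i^q$. (The exponent is misprinted as $1/q$ in equation (8) of [3].) With $\epsilon_k=1/(qD_k)$ this gives

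$$\beta_i^{k+1}=\beta_i^k\left(\frac{1+\epsilon_k(\beta_i^k)^{1-q}g_i^k}{1+\epsilon_k\lambda_k}\right)^{1/q},\qquad \beta_i^0=n^{-1/q}.\tag{2}$$

On $S_q$ we have $\|\beta\|_1\le1$, so $|H\beta|\le h$. Let $R$ and $M$ bound the norms of the gradient and Hessian of $\Phi$ on the ball $|z|\le h$. We always assume that

$$D_k\ge D\ge 4q^{-2}\max(hR,\,2Mh^2),\qquad D>0.\tag{3}$$

After a linear change of features, the Convex Hull objective used in [3] has the form

$$\Phi(z)=-\tfrac12|y-z|^2+\Psi(z),\tag{4}$$

where $y$ is the test vector and $\Psi$ is a smooth Gaussian mixture score.

### 2.2. Least squares example

Let $\Psi=0$ and $y=H\beta^*$ with $\beta^*\in S_q$. Then (3) holds for $D\ge8h^2/q^2$. Theorem 1 shows that each iterate is the unique solution of a convex program

$$\text{Minimize }\sum(1+e_i^k)b_i\ \text{ subject to }\ b\ge0,\quad Hb=H\beta^k,\quad \sum b_i^q\ge1,\tag{5}$$

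where $0\le e_i^k\le 2h^2\|\beta^*\|_1/(q^2D)$. This bound does not involve $k$, $m$ or $n$.

Note the direction of the last constraint. Among nonnegative vectors with the same image and no greater weighted $L_1$ norm, the iterate has the *largest* fractional norm.

## 3. Limit points

A representation of $z$ is a vector $b\ge0$ with $Hb=z$. We call $\beta\ge0$ *minimal* if it has the least $L_1$ norm among the representations of $H\beta$. We call it *densest* if its support contains the support of each of them. We consider two classes of problems.

**(C)** $\Phi$ is concave, has bounded Hessian and tends to $-\infty$ at infinity. The matrix $H$ is arbitrary.

**(N)** $\Phi$ has the form (4) with any $C^2$ function $\Psi$. Also $n>m$, any $m$ exemplars are linearly independent, and the convex hull of all the exemplars contains $0$.

Theorem 2 states that, for large $D$, every limit point of (2) is densest or minimal. It holds in case (C), and for almost every $y$ in case (N). In general position, a limit point with a zero entry is therefore minimal and uses at most $m$ exemplars, all from one face of the convex hull (Corollary 1). This restriction on supports is the same for all $q$.

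Minimality does not ensure recovery. Take $\Psi=0$, $y=h_1=(1,0)$ and $h_2=(c,\iota)$, with $1<c<2^{1/q}-1$ and small $\iota>0$. At the start $\gamma_1=1/2$, direct differentiation gives $df/d\gamma_1<0$. So $f<f(\beta^0)$ on an interval just above $1/2$. For large $D$ the steps are shorter than this interval, and they never decrease $f$ (Lemma 1). Hence EBW never approaches $(1,0)$, which is the only representation of $y$.

## 4. Recovery with Gaussian exemplars

We fix $q$, let $n\to\infty$, and assume the following.

**(G)** The vector $\beta^*\in S_q$ is deterministic, with support $J$ of size $s$, where $s\to\infty$ and $\log s=o(\log n)$. The ratios of its nonzero entries are bounded. The entries of $H$ are independent $N(0,1/m)$, and $m/(2s\log n)\to\alpha\in(0,\infty)$. The objective is (4) with $\Psi=0$ and $y=H\beta^*$, and $D_k\ge9/q^2$.

Theorem 3 locates the transition at $\alpha=1$, which is also the threshold of $L_1$ minimization [14]. Above it, EBW converges to $\beta^*$ provided $\sum1/D_k=\infty$. Below it, at every iteration some true exemplar has at most a constant multiple of its initial weight.

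By contrast, $\beta^*$ is the unique solution of (1) as soon as $\alpha$ exceeds

$$c_q=\nu^\nu(1-\nu)^{1-\nu}<1,\qquad \nu=q/(2-q).\tag{6}$$

For the exponents tested in [3], $c_{0.5}\approx0.53$ and $c_{0.75}\approx0.51$. In this model the recursion thus needs nearly twice a dimension that already suffices for (1).

## 5. Outline of the proofs

As in [7], we use the coordinates $\beta_i^{q-1}$ and a Bregman-type potential. As in [10], normalization contributes a scalar factor, and a nonnegative kernel vector helps to control the iterates. Finite steps leave a second-order error, as in [11].

The main task is to bound this error over an infinite run, during which the scalar factor may rise or fall. In case (C) we compare with a maximizer over the convex set $\{b\ge0:\sum b_i^q\ge1\}$. In case (N) we use Sard's theorem and a second potential built from $\lambda$.

For recovery, we show that the accumulated residuals follow a curve that depends only on the true exemplars. It is a curve of inverse scale space type ([15], [16]). Independence then keeps the false exemplars small. A separate lemma excludes spurious maxima created by the constraint. The bound (6) is a standard Gaussian width calculation in the spirit of [5], included for comparison.

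## 6. Conclusions

For the classes (C) and (N), the latter at almost every test vector, we showed that fractional norm EBW with large constants reaches only densest or $L_1$-minimal representations. Under (G) its recovery threshold is $2s\log n$ for every $q<1$. All results use the uniform start. We have not removed the condition on the origin from (N), and we have not treated $s$ of polynomial size in $n$.

## 7. References

[1] P. S. Gopalakrishnan, D. Kanevsky, A. Nádas, D. Nahamoo, "An inequality for rational functions with applications to some statistical estimation problems," IEEE Trans. Inform. Theory 37, 1991.

[2] T. N. Sainath, D. Nahamoo, D. Kanevsky, B. Ramabhadran, P. Shah, "A convex hull approach to sparse representations for exemplar-based speech recognition," IBM Report RC25152, 2011.

[3] D. Kanevsky, D. Nahamoo, T. N. Sainath, B. Ramabhadran, "Convergence of line search A-function methods," Interspeech, 2011.

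[4] R. Chartrand, V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," Inverse Problems 24, 2008.

[5] M. Stojnic, "Under-determined linear systems and $\ell_q$-optimization thresholds," arXiv:1306.3774.

[6] B. Woodworth et al., "Kernel and rich regimes in overparametrized models," COLT, 2020.

[7] H.-H. Chou, J. Maly, H. Rauhut, "More is less: inducing sparsity via overparameterization," arXiv:2112.11027.

[8] J. S. Wind, V. Antun, A. C. Hansen, "Implicit regularization in AI meets generalized hardness of approximation in optimization," arXiv:2307.07410.

[9] H. Matt, D. Stöger, "Linear regression with overparameterized linear neural networks," arXiv:2506.01143.

[10] H.-H. Chou, H. Rauhut, R. Ward, "Robust implicit regularization via weight normalization," arXiv:2305.05448.

[11] M. Even, S. Pesme, S. Gunasekar, N. Flammarion, "(S)GD over diagonal linear networks," NeurIPS, 2023.

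[12] T. Vaškevičius, V. Kanade, P. Rebeschini, "Implicit regularization for optimal sparse recovery," arXiv:1909.05122.

[13] J. Li, T. V. Nguyen, C. Hegde, R. K. W. Wong, "Implicit sparse regularization: the impact of depth and early stopping," arXiv:2108.05574.

[14] D. Donoho, J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," J. Amer. Math. Soc. 22, 2009.

[15] M. Burger, M. Möller, M. Benning, S. Osher, "An adaptive inverse scale space method for compressed sensing," Math. Comp. 82, 2013.

[16] S. Pesme, N. Flammarion, "Saddle-to-saddle dynamics in diagonal linear networks," NeurIPS, 2023.

[17] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[18] H. Brezis, *Opérateurs maximaux monotones*, North-Holland, 1973.

## 8. Appendix: Proofs

The letters $A$ and $c$ denote positive constants that may change from line to line. They do not depend on $k$, $D$ or the sequence $(D_k)$. Put

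$$V(\beta)=\sum\beta_i^q(\beta_i^{1-q}g_i-\lambda)^2,\qquad K=\Big\{b\ge0:\ \sum b_i^q\ge1\Big\}.$$

**Lemma 1** The iterates are positive, lie in $S_q$, and satisfy

$$f(\beta^{k+1})-f(\beta^k)\ge\epsilon_kV_k/7,\qquad \|\beta^{k+1}-\beta^k\|_1\le3\epsilon_k\sqrt{V_k}/q.\tag{7}$$

**Proof** Omit the index $k$. Let $x_i=\epsilon\beta_i^{1-q}g_i$ and $\bar x=\sum\beta_i^qx_i=\epsilon\lambda$. By (3), $|x_i|,|\bar x|\le q/4$. The new iterate is $\beta_i(1+\sigma_i)^{1/q}$, where $\sigma_i=(x_i-\bar x)/(1+\bar x)$. Since $|\sigma_i|\le2q/3$ and $\sum\beta_i^q\sigma_i=0$, it is positive and lies in $S_q$.

The step is $\Delta_i=\beta_i(\sigma_i/q+\chi_i)$, with

$$0\le\chi_i\le \exp(\sigma_i/q)-1-\sigma_i/q\le\sigma_i^2/q^2.$$

Let $\Sigma=\sum\beta_i^q\sigma_i^2=\epsilon^2V/(1+\bar x)^2$. As $\beta_i\le\beta_i^q$, we have $\|\Delta\|_1\le5\sqrt\Sigma/(3q)$. Also $\sum\beta_ig_i\sigma_i/q=D_k(1+\bar x)\Sigma$. By Taylor's formula, $f$ increases by at least

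$$\Big(\tfrac34D_k-\frac{hR}{q^2}-\frac{25Mh^2}{18q^2}\Big)\Sigma\ge\tfrac14D_k\Sigma.$$

Both bounds follow. Q.E.D.

Define

$$w_i^k=(\beta_i^k)^{q-1}\ge1,\qquad C_0=n^p,\qquad C_{k+1}=C_k(1+\epsilon_k\lambda_k)^p,\qquad v^k=w^k/C_k,$$

$$t_k=p\epsilon_k/C_k,\qquad \tau_k=\sum_{l<k}t_l,\qquad u^k=\sum_{l<k}t_lr^l.$$

**Lemma 2** We have $v^{k+1}\le2v^k$, $C_{k+1}\ge C_k/2$, and

$$v^k=\mathbf 1+e^k-H^Tu^k,\qquad e^k=\sum_{l<k}d^l,\qquad 0\le d_i^l\le\frac{t_l(g_i^l)^2}{q^2D}.\tag{8}$$

For $b\in K$ put $L_k=\langle b,v^k\rangle-1/C_k$. Then $L_k\ge0$, with equality only if $b=\beta^k$. Moreover $L_0\le\|b\|_1$ and

$$L_{k+1}\le L_k-t_k\langle b-\beta^k,g^k\rangle+\langle b,d^k\rangle.\tag{9}$$

**Proof** By (2), $v^0=\mathbf 1$ and $v_i^{k+1}=v_i^k(1+x_i)^{-p}$. Bernoulli's inequality gives $(1-q/4)^{p+2}\ge1/2$. This yields the first two bounds and, by Taylor's formula,

$$0\le(1+x_i)^{-p}-1+px_i\le px_i^2/q.$$

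Since $pv_i^kx_i=t_kg_i^k$ and $w_i^k\ge1$, we obtain (8).

Strict concavity gives

$$1\le\sum b_i^q\le1+q(\langle b,w^k\rangle-1),$$

where the second inequality is strict unless $b=\beta^k$. This proves the sign of $L_k$. Convexity of $(1+x)^{-p}$ gives $1/C_{k+1}\ge1/C_k-t_k\lambda_k$, which together with (8) proves (9). Q.E.D.

**Lemma 3** There is $\theta\in(0,1)$, depending only on $H$, with the following property. If $e_i^k\le\theta(1+v_i^k)$ for all $i$ and $k$, then every limit point is densest or minimal.

**Proof** Suppose $\beta$ is neither, and let $J$ be its support. Take representations $b'$ and $b''$ of $H\beta$ such that $\|b'\|_1<\|\beta\|_1$ and $b''$ is not supported in $J$. For small $\sigma>0$ put $\xi=b'-\beta+\sigma(b''-\beta)$. Then

$$H\xi=0,\qquad \xi_{J^c}\ge0,\qquad \xi_{J^c}\ne0,\qquad \sum\xi_i<0.$$

Fix one such $\xi$ for each of the finitely many sets $J$ that admit one. Choose $\theta$ so that $\theta\|\xi\|_1\le-\sum\xi_i$ for all of them. By (8),

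$$\langle v^k,\xi\rangle=\sum\xi_i+\langle e^k,\xi\rangle\le\theta\sum v_i^k|\xi_i|.$$

Hence $\sum w_i^k(\xi_i-\theta|\xi_i|)\le0$ for all $k$. Along a subsequence tending to $\beta$, the $w_i^k$ stay bounded on $J$ and tend to infinity off $J$. The sum would then tend to $+\infty$, a contradiction. Q.E.D.

**Theorem 1** Let $\Phi(z)=-\frac12|H\beta^*-z|^2$ with $\beta^*\in S_q$, and let $D\ge8h^2/q^2$. Put $\kappa=h^2\|\beta^*\|_1/(q^2D)$. Then $0\le e_i^k\le2\kappa$, and $\beta^k$ is the unique solution of (5).

**Proof** Take $b=\beta^*$ in (9). Then $\langle b-\beta^k,g^k\rangle=|r^k|^2$ and $\langle b,d^k\rangle\le\kappa t_k|r^k|^2$, with $\kappa\le1/8$. Therefore

$$t_k|r^k|^2\le2(L_k-L_{k+1}),\qquad \sum_kt_k|r^k|^2\le2\|\beta^*\|_1.\tag{10}$$

The bound on $e^k$ now follows from (8). For any $b\ne\beta^k$ that is feasible in (5), Lemma 2 gives

$$\langle\mathbf 1+e^k,b-\beta^k\rangle=\langle v^k,b-\beta^k\rangle=\langle b,v^k\rangle-1/C_k>0.$$

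Q.E.D.

**Theorem 2** Assume (C), or assume (N) with $y$ outside a null set determined by $H$, $\Psi$ and $q$. There is $D_*=D_*(H,\Phi,q)$ such that, whenever all $D_k\ge D_*$, every limit point of (2) is densest or minimal.

**Proof** We check the hypothesis of Lemma 3 for large $D$.

*Case (C).* The set $K$ is convex, and $HK=HS_q+H\mathbb R_+^n$ is closed. So $f$ attains its maximum over $K$ at some $b$. Let $r^*$ and $g^*$ be the gradients there. Optimality gives $g^*\le0$, and $\langle b-\beta,g^*\rangle\ge0$ for $\beta\in S_q$. The co-coercivity inequality for concave functions with Lipschitz gradient gives

$$\langle b-\beta,g\rangle\ge\langle b-\beta,g^*\rangle+c|r-r^*|^2.\tag{11}$$

Suppose first that $\langle b,g^*\rangle=0$. Then $g^*$ vanishes on the support of $b$, so $\langle b,d^k\rangle\le At_k|r^k-r^*|^2/D$. For large $D$, (9) and (11) give

$$\sum t_k|r^k-r^*|^2\le A.$$

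If $g_i^*=0$, it follows that $e_i^k\le A/D$. If $g_i^*<0$, then (8) and the Cauchy–Schwarz inequality give $v_i^k\ge\tau_k|g_i^*|-A\sqrt{\tau_k}$. Thus $\tau_k\le A(1+v_i^k)$, and

$$e_i^k\le A\tau_k/D\le A(1+v_i^k)/D.$$

Suppose next that $\langle b,g^*\rangle<0$. We claim that no $\beta\in S_q$ with a zero entry maximizes $f$ over $K$. For such a maximizer the left side of (11) would be nonpositive, forcing $r=r^*$ and $\lambda=\langle b,g^*\rangle<0$. Multiply $\beta$ by $1-\sigma$ and raise a zero entry to $(1-(1-\sigma)^q)^{1/q}=o(\sigma)$. The new point lies in $S_q$, and $f$ increases by $\sigma|\lambda|+o(\sigma)$. This proves the claim.

By compactness, $f\le f(b)-c$ at all points of $S_q$ with a zero entry. If the run has no such limit point, all its limit points are densest. Otherwise (7) gives $f(\beta^k)\le f(b)-c$ for all $k$, so $\langle b-\beta^k,g^k\rangle\ge c$ by concavity. Since $\langle b,d^k\rangle\le At_k/D$, (9) gives $\tau_k\le A$ for large $D$. Hence $e_i^k\le A/D$.

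*Case (N).* Let $\phi(z)=z-\nabla\Psi(z)$, so that $r=y-\phi(H\beta)$. Let $S(J)$ be the smooth manifold of points of $S_q$ with support $J$. By Sard's theorem, the critical values of the maps $H:S(J)\to\mathbb R^m$ form a null set $Z$.

We exclude all $y\in\phi(Z)$. For each $|J|<m$ we also exclude all $y$ with $H_J^Ty\in H_J^T\phi(HS(J))$. These sets are null, because $\phi$ is $C^1$, $\dim S(J)=|J|-1$, and $H_J^T$ is onto for $|J|<m$.

Suppose that $V=\lambda=0$ at some $\beta\in S(J)$. Then $H_J^Tr=0$. By the exclusions, $|J|\ge m$, so $r=0$, and so $H\beta\notin Z$. Thus $H_J$ maps the tangent space $w_J^\perp$ onto $\mathbb R^m$.

Regard $V$ as a quadratic form in $r$ whose coefficients depend continuously on $\beta$. At the point considered, a null vector $\rho$ of this form has $H_J^T\rho$ parallel to $w_J$, and hence $\rho=0$. So $|r|^2\le AV$ near every point where $V=\lambda=0$. By compactness,

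$$|r|^2\le A(V+|\lambda|^3)\quad\text{on }S_q.\tag{12}$$

Let $N_l=\lambda_l|\lambda_l|/C_l$. By the mean value theorem, $1/C_{l+1}-1/C_l$ equals $-t_l\lambda_l$ times a factor of at least $(1+q/4)^{-1/q}>1/2$. By (7), $|\lambda_{l+1}-\lambda_l|\le A\epsilon_l\sqrt{V_l}$. Also $|\lambda_l|$ and $\sqrt{V_l}$ are at most $h|r^l|$. Therefore

$$N_{l+1}-N_l\le-\tfrac12t_l|\lambda_l|^3+At_l|r^l|\sqrt{V_l}.$$

Put $I=\sum_{l\le k}t_l|r^l|^2$ and $B=\max_{l\le k}1/C_l$. We have $|N_l|\le AB$ for $l\le k+1$, and $\sum_{l\le k}t_lV_l\le AB$ by (7). Summing the last display and using (12) gives $I\le AB+A\sqrt{IB}$. Hence $I\le AB$.

Finally, take a probability vector $\zeta$ with $H\zeta=0$. By (8),

$$1\le\langle w^l,\zeta\rangle=C_l(1+\langle e^l,\zeta\rangle).$$

Thus $B\le1+\|e^k\|_\infty$, and $\|e^{k+1}\|_\infty\le A(1+\|e^k\|_\infty)/D$. For $D\ge2A$, induction gives $\|e^k\|_\infty\le2A/D$. Q.E.D.

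**Corollary 1** In Theorem 2, suppose also that $n>m$, any $m$ exemplars are linearly independent, and any $m+1$ are affinely independent. Then a limit point with a zero entry is minimal. It uses at most $m$ exemplars, and they lie in a proper face of the convex hull.

**Proof** If $\beta$ has at least $m$ nonzero entries, its exemplars span $\mathbb R^m$, and any missing exemplar can be added to a representation of $H\beta$. So a densest vector with a zero entry has fewer than $m$ nonzero entries. It is then the only representation, and hence minimal.

For a minimal vector, linear programming duality gives $u$ with $\langle u,h_i\rangle\le1$ for all $i$ and equality on the support. This supporting hyperplane contains at most $m$ exemplars. Q.E.D.

From now on we assume (G) and set $D=9/q^2$. Constants are also independent of $n$, and all $o(1)$ terms are uniform in $k$ and $(D_k)$. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$. **All assertions below hold with probability tending to one.**

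Let $G=H_J^TH_J$ and $\delta=\|G-\mathrm{Id}\|$. The singular values of $H_J$ lie in $1\pm(\sqrt{s/m}+a)$ except with probability $2\exp(-ma^2/2)$ ([17], Theorem 9.26). Applying this also to single columns, we get

$$\delta\le A/\sqrt{\log n},\qquad h=1+o(1).$$

So Theorem 1 applies. The nonzero entries of $\beta^*$, including the smallest one $\beta_{\min}$, have order $s^{-1/q}=n^{-o(1)}$. Thus $\|\beta^*\|_1=O(s^{-p})=o(1)$. Since $|g_J|\le2|r|$, (8) and (10) give

$$\|e^k\|_\infty=o(1),\qquad \|e_J^k\|_1=o(1).\tag{13}$$

**Lemma 4** If $\beta\in S_q$ is supported in $J$ and $g_i\ge0$ whenever $\beta_i>0$, then $\beta=\beta^*$.

**Proof** Let $w^*=((\beta_i^*)^{q-1})_{i\in J}$ and $z=(G^{-1}-\mathrm{Id})w^*$, so that $|z|\le2\delta|w^*|$. The law of $G$ is invariant under orthogonal conjugation. Hence the component of $z$ orthogonal to $w^*$ has a uniformly distributed direction, whose entries are $O(\sqrt{\log s/s})$. It follows that

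$$\|z\|_\infty\le A\delta\sqrt{\log s}\,\|w^*\|_\infty=o(\min w_i^*).$$

So $G^{-1}w^*$ has positive entries with bounded ratios.

Let $\xi=\beta_J^*-\beta_J$, so that $g_J=G\xi$. Concavity, as in Lemma 2, gives $\langle G^{-1}w^*,g_J\rangle=\langle w^*,\xi\rangle\le0$. Thus $\sum_Jg_i^+\le A\sum_Jg_i^-$.

If $i\in J$ and $g_i<0$, then $\beta_i=0$ and $g_i=\beta_i^*+(G\xi-\xi)_i$. This implies $g_i^-\le(G\xi-\xi)_i^2/\beta_i^*$. Therefore

$$(1-\delta)|\xi|^2\le\langle\xi,g_J\rangle\le\sum_J\beta_i^*g_i^+\le A\delta^2|\xi|^2,$$

and $\xi=0$. Q.E.D.

Let $U$ be the range of $H_J$, and let $Q=\{\omega\in U:H_J^T\omega\le\mathbf 1\}$. Its apex is $\omega^*=H_JG^{-1}\mathbf 1$. Write $\mathcal N_Q$ for the normal cone in $U$. The inclusion $\dot\omega\in y-\mathcal N_Q(\omega)$ with $\omega(0)=0$ has a unique Lipschitz solution, and $|\dot\omega|\le|y|$ ([18], Theorem 3.1). With $\bar v=\mathbf 1-H_J^T\omega\ge0$, this means that for almost every $\tau$

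$$\dot\omega=y-H_Ja,\qquad a\ge0,\qquad\langle a,\bar v\rangle=0.\tag{14}$$

**Lemma 5** We have $\omega(\tau)=\omega^*$ for $\tau\ge T=4\sqrt s/\beta_{\min}$. If $\alpha>1$, there is a constant $\eta>0$ such that $|\langle h_j,\omega(\tau)\rangle|\le1-2\eta$ for all $j\notin J$ and all $\tau$.

**Proof** Put $\ell=\langle y,\omega^*-\omega\rangle=\langle\beta_J^*,\bar v\rangle$. Then $\ell\ge\beta_{\min}|\omega-\omega^*|/2$, and (14) gives

$$\tfrac12\tfrac{d}{d\tau}|\omega-\omega^*|^2=-\ell.$$

Since $|\omega^*|\le2\sqrt s$, the first claim follows.

Where $a_i>0$, the function $\bar v_i$ is at its minimum and has zero derivative. Thus $\langle\dot\omega,H_Ja\rangle=0$ and $\dot\ell=-|\dot\omega|^2$ almost everywhere. Integration by parts gives

$$\int_0^T\tau|\dot\omega|^2\,d\tau=\int_0^T\ell\,d\tau=|\omega^*|^2/2\le2s.$$

Splitting at $\tau=1$, the length of the curve is at most $|y|+\sqrt{2s\log T}=o(\sqrt{s\log n})$.

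Let $\pi=H_J^T\omega\le\mathbf 1$. We have $\dot\pi=G(\beta_J^*-a)$ and $|\beta_J^*-a|\le2|\dot\omega|$. Also $a_i=0$ wherever $\pi_i<0$. Hence

$$\tfrac12\tfrac d{d\tau}|\pi^-|^2\le2\delta|\pi^-||\dot\omega|.$$

The length bound gives $|\pi^-|=o(\sqrt s)$. Consequently $|\omega|^2\le(1+o(1))s$ along the whole curve.

Choose $\eta\in(0,1/3)$ with $\alpha(1-3\eta)^2>1$. The curve depends only on $H_J$, and it has an $\eta/2$-net of $n^{o(1)}$ points. Conditionally on $H_J$, for each net point and each $j\notin J$,

$$\Pr\big(|\langle h_j,\omega\rangle|>1-3\eta\big)\le n^{-\alpha(1-3\eta)^2+o(1)}.$$

A union bound and $h\le2$ finish the proof. Q.E.D.

**Lemma 6** If $\alpha>1$, then for all $k$

$$\eta\le v_j^k\le3\quad(j\notin J),\tag{15}$$

and $|\beta_J^k-\beta_J^*|\le3|r^k|$.

**Proof** We use induction. The bounds (15) hold at $k=0$. Assume they hold at every index $l\le k$. Throughout, $L_l$ is taken with $b=\beta^*$.

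*Step 1: the false exemplars contribute little.* At such an index, put $\mu=\sum_{j\notin J}\beta_j^q\le1$ and $\xi=\beta_J^*-\beta_J$. Since $\beta_j^q=(Cv_j)^{-1/p}$, (15) gives

$$1/C\le An^{-p}\mu^p,\qquad\|\beta_{J^c}\|_1\le An^{-p}\mu^{1/q}.\tag{16}$$

The constraint and the inequality $1-x^q\le|1-x|$ give $\mu\le\sum_J(\beta_i^*)^{q-1}|\xi_i|\lesssim|\xi|$. Hence

$$|\xi|\le2|r|+4\|\beta_{J^c}\|_1\le2|r|+o(1)|\xi|.$$

So $|\xi|\le3|r|$ and $\mu\lesssim|r|$.

We claim that $L\lesssim|r|^{1/q}$. If $|\xi|\le\beta_{\min}/2$, then

$$CL=\sum_J\beta_i^*\big(\beta_i^{q-1}-(\beta_i^*)^{q-1}\big)\lesssim|r|,$$

while $1/C\lesssim|r|^p$ by (16). Otherwise $L\le1\lesssim|r|^{1/q}$. This proves the claim.

Next, $\sum_{l\le k}t_l|r^l|^{1/q}\lesssim1$. For $q\le1/2$ this follows from (10). For $q>1/2$, the claim and (10) give

$$\sum_{l\le k}t_l|r^l|^{1/q}\lesssim\sum_{l\le k}(L_l-L_{l+1})L_l^{1-2q}\le\int_0^1L^{1-2q}\,dL<\infty.$$

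With (16) we conclude that

$$\sum_{l\le k}t_l\|\beta_{J^c}^l\|_1=o(1).\tag{17}$$

*Step 2: the accumulated residual follows the curve.* Let $P$ be the orthogonal projection onto $U$, and put

$$\hat u^l=H_JG^{-1}(\mathbf 1-v_J^l)=Pu^l-H_JG^{-1}e_J^l.$$

By (13) and (17), $|u^{k+1}-\hat u^{k+1}|=o(1)$. Since $d^l\ge0$, the same bounds give

$$\hat u^{l+1}-\hat u^l=t_l(y-H_J\beta_J^l)+E_l,\qquad\sum_{l\le k}|E_l|=o(1).$$

Suppose $\tau_{k+1}\le n^{p/2}$. Interpolate $\hat u$ and $v_J$ linearly between the times $\tau_l$. On $[\tau_l,\tau_{l+1}]$, (14) gives

$$\tfrac12\tfrac d{d\tau}|\hat u-\omega|^2=\langle\bar v-v_J,\,a-\beta_J^l\rangle+\langle\hat u-\omega,E_l\rangle/t_l.$$

The four vectors in the first inner product are nonnegative, and $\langle\bar v,a\rangle=0$. So this product is at most $\langle v_J,\beta_J^l\rangle\le2/C_l\le An^{-p}$. The maximum $X$ of $|\hat u-\omega|$ on $[0,\tau_{k+1}]$ therefore satisfies $X^2\le An^{-p/2}+o(1)X$. Thus $X=o(1)$.

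Suppose instead that $\tau_{k+1}>n^{p/2}$. Then $\omega(\tau_{k+1})=\omega^*$. As $L_l$ decreases,

$$\tau_{k+1}L_{k+1}^{2q}\le\sum_{l\le k}t_lL_l^{2q}\lesssim\sum_{l\le k}t_l|r^l|^2\le2.$$

Hence $L_{k+1}\lesssim n^{-p/(4q)}$, and

$$|\hat u^{k+1}-\omega^*|\le2\|v_J^{k+1}\|_1\le2(L_{k+1}+2/C_k)/\beta_{\min}=o(1).$$

In both cases $|u^{k+1}-\omega(\tau_{k+1})|=o(1)$. Lemma 5, (8) and (13) now give (15) at $k+1$. Q.E.D.

**Theorem 3** Assume (G). With probability tending to one, the following hold simultaneously for all sequences $D_k\ge9/q^2$.

1. If $\alpha>1$ and $\sum1/D_k=\infty$, then $\beta^k\to\beta^*$.
2. If $\alpha<1$, then $\min_{i\in J}\beta_i^k\le An^{-1/q}$ for every $k$. In particular, $\beta^*$ is not a limit point.
3. If $\alpha>c_q$, then $\beta^*$ is the unique solution of (1).

**Proof** *Statement 1.* By (7), $|r^k|$ is nonincreasing. Suppose its limit is positive. Then (7) and (10) give

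$$\sum\epsilon_k(V_k+1/C_k)<\infty.$$

Consider a limit point along indices with $V_k+1/C_k\to0$. It is supported in $J$ by (15), it differs from $\beta^*$, and it has $g_i=\lambda w_i$ on its support. By Lemma 4 it has $\lambda<0$.

By compactness there are $c',A'>0$, which may depend on the run, such that $\lambda_k\le-c'+A'(V_k+1/C_k)$ for all $k$. Hence

$$\log(C_k/C_0)\le p\sum_{l<k}\epsilon_l\lambda_l\to-\infty.$$

But $C_k=w_j^k/v_j^k\ge1/3$ for $j\notin J$, a contradiction. So $r^k\to0$. Lemma 6 and the constraint now give $\beta^k\to\beta^*$.

*Statement 2.* We use the classical net argument for the inradius of a Gaussian polytope. Choose $\alpha<\alpha'<1$ and put $\rho=\sqrt{2\alpha'\log n/m}$. For a fixed unit vector $z$,

$$\Pr\Big(\max_{j\notin J}\langle h_j,z\rangle\le\rho\Big)\le\exp(-n^{1-\alpha'+o(1)}).$$

The unit sphere has a $1/m$-net with $(3m)^m=\exp(n^{o(1)})$ points. So the convex hull of the $h_j$, $j\notin J$, contains the centered ball of radius $\rho-h/m$. Every $z\in\mathbb R^m$ therefore has a representation $\zeta$ supported off $J$ with

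$$\|\zeta\|_1\le(1+o(1))\sqrt{s\alpha/\alpha'}\,|z|.$$

First take $z=-H\mathbf 1$, whose norm is $(1+o(1))\sqrt n$. Then $\|\zeta\|_1=o(n)$, and (8) gives

$$\sum_iv_i^k\le\langle v^k,\mathbf 1+\zeta\rangle=\langle\mathbf 1+e^k,\mathbf 1+\zeta\rangle\le2n.$$

Lemma 2 with $b=\beta^0$ gives $\sum w_i^k\ge n^{1/q}$. Thus $C_k\ge n^p/2$.

Next take $z=H_J\mathbf 1$, whose norm is $(1+o(1))\sqrt s$. Then $\|\zeta\|_1\le(1-2c)s$, and by (8) and (13),

$$\sum_Jv_i^k\ge\sum_Jv_i^k-\langle v^k,\zeta\rangle=\sum_J(1+e_i^k)-\langle\mathbf 1+e^k,\zeta\rangle\ge cs.$$

So some $i\in J$ has $w_i^k\ge cn^p/2$, that is, $\beta_i^k\le An^{-1/q}$.

*Statement 3.* Let $b\in S_q$ satisfy $Hb=y$, and put $\xi=b-\beta^*$. Then

$$\sum_{j\notin J}\xi_j^q\le\sum_J|\xi_i|^q\le s^{1-q/2}|\xi_J|^q.$$

By Hölder's inequality,

$$\|\xi_{J^c}\|_1\le\Big(\sum_{j\notin J}\xi_j^q\Big)^{1/(2-q)}|\xi_{J^c}|^{1-\nu}\le\sqrt s\,|\xi_J|^\nu|\xi_{J^c}|^{1-\nu}\le\sqrt{c_qs}\,|\xi|.$$

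The unit vectors with $\|\xi_{J^c}\|_1\le\sqrt{c_qs}$ form a set of Gaussian width

$$W\le\sqrt s+\sqrt{2c_qs\log(2n)}.$$

Gordon's theorem ([17], Theorem 9.21) states that $\sqrt m\,|H\xi|>m/\sqrt{m+1}-W-a$ throughout such a set, except with probability $\exp(-a^2/2)$. For $\alpha>c_q$ the right side is positive with $a=\sqrt s$ and large $n$. Hence $\xi=0$. Q.E.D.
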